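# An anchored inertial algorithm with near-optimal complexity for pseudomonotone variational inequalities with a potential

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, the dimension-free oracle complexity of variational inequalities in a real Hilbert space whose operator is a pseudomonotone, $L$-Lipschitz gradient on the feasible set. The oracle supplies projections onto that set, and the values of the operator and its potential at feasible points. If a solution lies within distance $R$ of a feasible starting point, a deterministic method combining an anchor with inertia reaches residual $\varepsilon$ in $O(K^{6/5}\log^5K)$ calls, where $K=LR/\varepsilon\ge2$. The standard bound is $O(K^2)$. In $\ell^2$, no method using this oracle can improve the exponent $6/5$, even with randomization. If the operator is also sequentially weakly continuous, the outputs converge strongly, as $\varepsilon\to0$, to the solution nearest the anchor.

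## 1 Introduction

Let $\mathcal D$ be a non-empty closed convex subset of a real Hilbert space $\mathcal X$, and let $\mathcal S:\mathcal D\to\mathcal X$. We consider the variational inequality problem
$$\text{find }u^*\in\mathcal D\text{ such that }\langle \mathcal S(u^*),y-u^*\rangle\ge0\quad\forall y\in\mathcal D,\tag{VIP}$$
with solution set $\Pi$. Throughout, $K=LR/\varepsilon$, where $L$ is a Lipschitz constant of $\mathcal S$, $R$ bounds the initial distance to $\Pi$, and $\varepsilon$ is the required residual.

For pseudomonotone operators, the extragradient method of Korpelevich [8] needs $O(K^2)$ iterations [2]. Noinakorn, Wairojjana, Pakkaranang and Pholasa [12] added an inertial term and a contraction towards the origin, aiming at both strong convergence and a faster rate. Their evidence for acceleration is numerical. Their inertial term comes from the motion of a heavy ball under a conservative force, and both of their nonmonotone test operators are gradients, with potentials
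$$\tfrac12(u_1+u_2+u_3+u_4)^2-4u_1u_2u_3u_4,\qquad \tfrac52\|u\|^2-\tfrac13\|u\|^3 .$$

Acceleration is well understood under other hypotheses. Up to logarithms, the cost is $O(K)$ for monotone operators [3] and $O(K^{1/2})$ for monotone gradients [11]. Accelerated methods also exist for quasar-convex functions [6, 9], but that class does not contain the pseudoconvex functions [6]. For a pseudomonotone gradient with $\mathcal D=\mathcal X$, the normalized gradient method [10] followed by gradient descent costs $O(K)$. That argument uses a full ball around a solution. For a general feasible set we know of no earlier dimension-free bound better than $O(K^2)$. This leads to the following question:

*How much can (VIP) be accelerated when $\mathcal S$ is a pseudomonotone Lipschitz gradient on $\mathcal D$?*

We show that the optimal dimension-free cost is $K^{6/5}$, up to logarithms, for methods that can evaluate the potential and that access $\mathcal D$ through projections (Theorems 3.4 and 4.1). In particular, constraints make this problem polynomially harder, which does not happen for monotone gradients.

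The method certifies that the sublevel sets of the potential recede from an anchor. When they stop receding, the potential must be steep along rays from the anchor. Pseudomonotonicity turns this steepness into an inequality of convex type, which inertia can exploit.

Several tools come from earlier work. Choosing the inertial parameter by bisection is due to Hinder, Sidford and Sohoni [6], and doing so on a Moreau envelope to handle constraints is due to Martínez-Rubio [9]. The outer approximation follows Haugazeau [5], and the halving argument in Lemma 3.3 resembles Radzik's analysis of Newton's method [13]. The lower bound uses the zero-chain principle [1] and the smoothing of a maximum [4].

Section 2 collects preliminary facts. Section 3 presents the method and its analysis, and Sect. 4 constructs the worst-case problems.

## 2 Background

Let $P_{\mathcal D}$ be the metric projection and $N_{\mathcal D}$ the normal cone. The residual at $u\in\mathcal D$ is
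$$\operatorname{res}(u)=\operatorname{dist}\bigl(0,\mathcal S(u)+N_{\mathcal D}(u)\bigr).$$
The operator $\mathcal S$ is *pseudomonotone* if $\langle\mathcal S(u),p-u\rangle\ge0$ implies $\langle\mathcal S(p),p-u\rangle\ge0$ for $u,p\in\mathcal D$. A function $f:\mathcal D\to\mathbb R$ is a *potential* of $\mathcal S$ if
$$f(p)-f(u)=\int_0^1\langle\mathcal S(u+s(p-u)),p-u\rangle\,ds\qquad(u,p\in\mathcal D).$$
An *oracle call* at $x\in\mathcal X$ returns $u=P_{\mathcal D}(x)$, $f(u)$ and $\mathcal S(u)$. Only oracle calls are counted.

**Lemma 2.1** (cf. [7]) *Let $\mathcal S$ be continuous and pseudomonotone with potential $f$. Then the sublevel sets of $f$ are convex, $\Pi=\operatorname{argmin}_{\mathcal D}f$, and*
$$f(p)\le f(u)\ \Longrightarrow\ \langle\mathcal S(u),u-p\rangle\ge0\qquad(u,p\in\mathcal D).\tag{1}$$

*Proof* Along any segment, the derivative of $f$ stays nonnegative once it is nonnegative. All three claims follow. ∎

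We also use the following standard facts.

**Lemma 2.2** *Let $\mathcal S$ be $L$-Lipschitz with potential $f$. Let $u,p\in\mathcal D$ and $u^+=P_{\mathcal D}(u-\mathcal S(u)/L)$. Then*

(i) $|f(p)-f(u)-\langle\mathcal S(u),p-u\rangle|\le\frac L2\|p-u\|^2$;

(ii) $f(u^+)\le f(u)-\frac L2\|u^+-u\|^2$ *and* $f(u^+)\le f(p)+L\|u-p\|^2$;

(iii) $\frac12\operatorname{res}(u^+)\le L\|u^+-u\|\le\operatorname{res}(u)$.

By (iii), stopping on $L\|u^+-u\|$ instead of the residual leads to the same complexity.

Moreau smoothing need not preserve pseudoconvexity. The next lemma gives a condition under which it does.

**Lemma 2.3** *Let $U,V\subset\mathbb R^m$ be open and convex, and let $F:U\to\mathbb R$. Suppose that each point of $U$ has a convex neighborhood, and numbers $G$ and $\ell\ge\max\{\frac12,4G^2\}$, such that $F$ is $G$-Lipschitz and $e^{F/\ell}$ is convex on that neighborhood. Suppose also that $F+\frac12\|\cdot-x\|^2$ has a local minimizer $z(x)\in U$ for each $x\in V$. Then*
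$$f(x)=\min_{z\in U}\{F(z)+\tfrac12\|z-x\|^2\}$$
*has gradient $x-z(x)$ on $V$, and this gradient is $1$-Lipschitz and pseudomonotone.*

*Proof* Along unit-speed lines, $F''\ge-(F')^2/\ell\ge-\frac14$ in the sense of distributions. Hence $F+\frac18\|\cdot\|^2$ is convex, and $z(x)$ is the unique global minimizer. The vector $s=x-z(x)$ is a Fréchet subgradient of $F$ at $z(x)$.

Write $\Delta$ for differences between quantities belonging to two points $x,x'\in V$. Then $\langle\Delta s,\Delta z\rangle\ge-\frac14\|\Delta z\|^2$, so
$$\|\Delta x\|^2\ge\|\Delta s\|^2+\tfrac12\|\Delta z\|^2 .$$
Thus $s$ is $1$-Lipschitz and $z$ is continuous. The inequality $f(x')\le f(x)+\langle s,\Delta x\rangle+\frac12\|\Delta x\|^2$, used in both directions, gives $\nabla f=s$.

For nearby points, adding the two subgradient inequalities for $e^{F/\ell}$ gives
$$-\langle\Delta s,\Delta z\rangle\le2\ell\bigl(\cosh(\Delta F/\ell)-1\bigr)\le2(\Delta F)^2/\ell .$$
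Since $F(z(x))=f(x)-\frac12\|s\|^2$ and $\|s\|\le G$, we have $|\Delta F|\le|\Delta f|+G\|\Delta s\|$. Therefore
$$\langle\Delta s,\Delta x\rangle\ge\|\Delta s\|^2-\tfrac4\ell\bigl((\Delta f)^2+G^2\|\Delta s\|^2\bigr)\ge-8(\Delta f)^2 .$$
So $f''\ge-8(f')^2$ almost everywhere on each line, and $e^{8f}$ is convex. Being a pointwise positive multiple of a monotone operator, $\nabla f$ is pseudomonotone. ∎

## 3 Main results

We work under the following conditions.

- **(S1)** $\Pi\neq\emptyset$.
- **(S2)** $\mathcal S$ is pseudomonotone on $\mathcal D$.
- **(S3)** $\mathcal S$ is $L$-Lipschitz on $\mathcal D$.
- **(P)** $\mathcal S$ has a potential $f$.

One more condition is needed only for strong convergence.

- **(S4)** $\mathcal S$ is sequentially weakly continuous on $\mathcal D$.

Fix an anchor $a\in\mathcal D$ and a number $R$ such that
$$\operatorname{dist}(a,\Pi)\le R,\qquad f(a)-\min_{\mathcal D}f\le LR^2.\tag{2}$$
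If only the first inequality is known, replace $a$ by $a^+$ and $R$ by $2R$. Then (2) holds, by Lemma 2.2(ii) and because $u\mapsto u^+$ is $2$-Lipschitz and fixes $\Pi$.

After translating and rescaling, we assume that $a=0$ and $L=\varepsilon=1$, so $R=K$. Enlarging $R$ if necessary, we also assume that it exceeds a large absolute constant. Put
$$\sigma=R^{1/5},\qquad \Lambda=16\sigma^2\log R,\qquad b=3\sqrt{R\sigma},\qquad n=\bigl\lceil56\,b\sqrt\Lambda/\sigma^2\bigr\rceil=O\bigl(R^{2/5}\sqrt{\log R}\bigr).$$

The inner algorithm takes a quadruple $(H,E,u_0,z)$, which we call *admissible* if:

- $E=\mathcal D$, or $E=\{u\in\mathcal D:\|u\|\le\rho\}$ with $1\le\rho\le3R$;
- $H$ is a potential of a $3$-Lipschitz operator $\nabla H$ on $\mathcal D$, and one oracle call evaluates both;
- $u_0\in E$, $\|u_0\|\le R^3$, $\|z\|\le R$, and $H(0),H(u_0)\le\inf_{\mathcal D}H+2R^2$.

Let $\Phi_y(u)=H(u)+3\|u-y\|^2$. A *proximal point* of $y$ is any $u\in E$ with $\Phi_y(u)\le\min_E\Phi_y+R^{-14}$.

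> **Algorithm 1 (Inertial run)**
>
> **Step 0:** Set $w_1=z$. Perform Steps 1 and 2 for $i=1,\dots,n$.
>
> **Step 1:** For $\alpha\in[0,1]$, let $y(\alpha)=u_{i-1}+\alpha(w_i-u_{i-1})$. Let $u(\alpha)$ be a proximal point of $y(\alpha)$, and put $e(\alpha)=\Phi_{y(\alpha)}(u(\alpha))$. Ensure $e(0)\le H(u_{i-1})$ by taking $u(0)=u_{i-1}$ if that is better.
>
> If $e(1)\le H(u_{i-1})$, take $\alpha=1$. Otherwise bisect $[\alpha,\beta]=[0,1]$, keeping $e(\alpha)\le H(u_{i-1})<e(\beta)$, until $\beta-\alpha\le R^{-7}$.
>
> **Step 2:** With the convention $0/\|0\|=0$, set
> $$y_i=y(\alpha),\quad u_i=u(\alpha),\quad g_i=6(y_i-u_i),\quad w_{i+1}=w_i-\frac b{\sqrt n}\frac{g_i}{\|g_i\|}.$$

**Lemma 3.1** *For admissible input, a run takes $O(n\log^2R)$ calls if $E=\mathcal D$, and $O(n\log^3R)$ calls otherwise. Put $d=H(u_0)-H(u_n)$. Then, for $1\le i\le n$:*

(i) $H(u_i)\le H(u_{i-1})-\frac1{12}\|g_i\|^2$ *and* $\|u_i\|\le\|u_0\|+R^{3/2}$;

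(ii) $\langle\nabla H(u_i)-g_i,u_i-p\rangle\le1$ *for all $p\in E$ with $\|p\|\le3R$.*

*Moreover, every $p$ with $\|p-z\|\le b$ satisfies*
$$\min_{1\le i\le n}\langle g_i,u_i-p\rangle\le\frac{\sigma^2}{16}\sqrt{d/\Lambda}+1.\tag{3}$$

*Proof* The first inequality in (i) restates $e(\alpha)\le H(u_{i-1})$. It gives $\sum\|g_i\|^2\le12d\le24R^2$. Also $\|w_i\|\le R+b\sqrt n\le2R$, so
$$\|u_i\|\le\|u_0\|+2R+\tfrac16\textstyle\sum_k\|g_k\|\le\|u_0\|+2R+R\sqrt n\le\|u_0\|+R^{3/2}.$$

For (ii), compare $u_i$ with $u_i+R^{-7}(p-u_i)$. Since $\nabla\Phi_{y_i}$ is $9$-Lipschitz and $\|u_i-p\|\le2R^3$,
$$\langle\nabla H(u_i)-g_i,u_i-p\rangle=\langle\nabla\Phi_{y_i}(u_i),u_i-p\rangle\le R^{-7}+\tfrac92R^{-7}\|u_i-p\|^2\le1 .$$

Next we show that $\langle g_i,w_i-y_i\rangle\ge-1$. This is clear if $\alpha=1$. Otherwise let $\gamma=\beta-\alpha\in(R^{-7}/2,R^{-7}]$. Then
$$e(\alpha)<e(\beta)\le\Phi_{y(\beta)}(u_i)+R^{-14}=e(\alpha)+\gamma\langle g_i,w_i-u_{i-1}\rangle+3\gamma^2\|w_i-u_{i-1}\|^2+R^{-14}.$$
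Hence $\langle g_i,w_i-u_{i-1}\rangle\ge-1$, and we multiply by $1-\alpha$. Since $u_i=y_i-g_i/6$, it follows that
$$\langle g_i,u_i-p\rangle\le\langle g_i,w_i-p\rangle+1 .$$

To prove (3), we may assume that $\delta=\min_i\langle g_i,w_i-p\rangle$ is positive. Expanding $\|w_{i+1}-p\|^2$ and summing gives
$$\delta\sum_i\|g_i\|^{-1}\le\sum_i\frac{\langle g_i,w_i-p\rangle}{\|g_i\|}\le b\sqrt n .$$
By Jensen's inequality, $\sum\|g_i\|^{-1}\ge n^{3/2}/\sqrt{12d}$. So $\delta\le b\sqrt{12d}/n$, which gives (3).

It remains to compute proximal points, of which each step needs $O(\log R)$. The function $\Phi=\Phi_y$ is $3$-strongly convex. Starting from $u=0$, repeatedly minimize the model
$$m(v)=\Phi(u)+\langle\nabla\Phi(u),v-u\rangle+\tfrac92\|v-u\|^2$$
over $E$, to within $R^{-14}/6$. We have $\Phi\le m\le\Phi+3\|\cdot-u\|^2$ on $\mathcal D$. Testing the point one third of the way from $u$ to the minimizer shows that each repetition multiplies the gap by at most $2/3$ and adds at most $R^{-14}/6$. The initial gap is polynomial in $R$, so $O(\log R)$ repetitions suffice.

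If $E=\mathcal D$, one projection minimizes $m$. Otherwise let $v_\lambda$ minimize $m+\frac\lambda2\|\cdot\|^2$ over $\mathcal D$, which also takes one projection. For $\lambda,\lambda'\ge0$, optimality and strong convexity give
$$m(v_\lambda)\le\min_Em+\tfrac\lambda2(\rho^2-\|v_\lambda\|^2),\qquad\tfrac\lambda2\|v_\lambda\|^2\le m(0)-\inf_{\mathcal D}\Phi,\qquad\|v_\lambda-v_{\lambda'}\|\le\tfrac19|\lambda-\lambda'|\,\|v_\lambda\|.$$
If $\|v_0\|\le\rho$, we are done. If not, the second inequality gives $\|v_\lambda\|\le\rho$ once $\lambda$ is a suitable fixed power of $R$. By the other two, $O(\log R)$ bisections in $\lambda$ produce a point of $E$ with the required accuracy. ∎

The outer algorithm maintains a polyhedron $Q$. We always write
$$z=P_Q(0),\qquad r=\|z\|,\qquad \psi(u)=\sigma^2\log\Bigl(1+\frac{(\|u\|-r)_+^2}{\sigma^2}\Bigr).$$
Computing $z$ needs no oracle call. The gradient of $\psi$ is $2$-Lipschitz.

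> **Algorithm 2 (Anchored inertial method)**
>
> **Step 0:** Set $x=0$ and $Q=\mathcal X$.
>
> **Step 1 (descent):** Repeat $x\leftarrow x^+$ until $f$ has fallen by at least $\Lambda$. If at any time $\|x^+-x\|\le\frac12$, STOP and output $x^+$.
>
> **Step 2 (return towards the anchor):** Set $t=f(x)+\Lambda$ and $u_0=x$.
>
> $(*)$ Run Algorithm 1 with $E=\mathcal D$ and $H=\dfrac{\Lambda}{t-f(u_0)}\,f+\psi$.
>
> (a) If $\|u_i\|\le r+2\sigma$ for some $i\ge1$, set $v=u_i$ and go to Step 3.
>
> (b) Otherwise, if $H(u_n)\le H(u_0)-2\Lambda$, set $u_0=u_n$ and repeat $(*)$.
>
> (c) Otherwise, intersect $Q$ with the half-spaces
> $$\{p:\langle g_i-\nabla\psi(u_i),u_i-p\rangle\ge-1\},\qquad1\le i\le n.\tag{4}$$
> Replace $x$ by whichever of $x,u_1,\dots,u_n$ has the least value of $f$. Update $z,r,\psi$ and restart Step 2.
>
> **Step 3 (inertial descent in a shell):** Run Algorithm 1 with $H=f$, $u_0=v$ and $E=\{u\in\mathcal D:\|u\|\le r+2\sigma\}$. Set $x=u_n$ and go to Step 1.

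Let $\bar f$ be the least of $f(0)$ and the values $f(u_i)$ at all points used so far in (4).

**Lemma 3.2** *Assume (S1)–(S3), (P) and (2). All runs in Algorithm 2 are admissible, and the following hold.*

(i) *$Q$ contains every $p\in\mathcal D$ with $\|p\|\le3R$ and $f(p)\le\bar f$. In particular, $r\le\operatorname{dist}(0,\Pi)\le R$.*

(ii) *Case (b) occurs at most $O(\log R)$ times in succession.*

(iii) *In case (a), $f(v)\le f(x)+\Lambda/2\le\bar f+\Lambda/2$.*

(iv) *Case (c) increases $r$ by at least $\sigma$.*

*Proof* We use induction over the runs, and check admissibility last. Note that $\|u_0\|\le R^3$ implies $0\le\psi(u_0)\le\Lambda/2$.

(i) Such a point $p$ satisfies (4), by (1) and Lemma 3.1(ii). We record that the projection inequality then gives
$$p\in Q,\ \|p\|\le r+2\sigma\ \Longrightarrow\ \|p-z\|^2\le\|p\|^2-r^2\le b^2.\tag{5}$$

(ii) Put $\delta=t-f(u_0)$. In case (b),
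$$\tfrac\Lambda\delta\bigl(f(u_n)-f(u_0)\bigr)\le\psi(u_0)-2\Lambda\le-\Lambda ,$$
so $\delta$ at least doubles. It starts at $\Lambda$ and never exceeds $R^2+\Lambda$. In particular, $\Lambda/\delta\le1$, so $\nabla H$ is $3$-Lipschitz.

(iii) Since $H(v)\le H(u_0)$, we have $f(v)\le f(u_0)+\delta/2=t-\delta/2\le f(x)+\Lambda/2$. The inequality $f(x)\le\bar f$ holds at the first start of Step 2, and case (c) preserves it. It also holds at the next entry to Step 2, because Step 3 does not increase $f$ and Step 1 lowers it by $\Lambda$.

(iv) Suppose that the new polyhedron contains a point $p$ with $\|p\|\le r+\sigma$, where $r,z,\psi$ have their old values. In case (c), each $s=(\|u_i\|-r)/\sigma$ exceeds $2$. Hence (4) gives
$$\langle g_i,u_i-p\rangle+1\ge\langle\nabla\psi(u_i),u_i-p\rangle\ge\sigma^2\,\frac{2s(s-1)}{1+s^2}\ge\frac45\sigma^2\qquad(1\le i\le n).$$
This contradicts (3), which applies by (5), with $d<2\Lambda$.

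For admissibility, every run starts at a point where $f\le f(0)$, so only the bound $\|u_0\|\le R^3$ remains. Step 1 starts at a point of norm at most $r+2\sigma$. Each of its moves except the last is longer than $\frac12$, so its length is at most four times the decrease in $f$. These moves have total length at most $4\Lambda$, and the last has length at most $\sqrt2R$. Thus Step 2 begins at norm at most $5R$. By (i), (ii) and (iv), it makes at most $R$ runs, including restarts. Lemma 3.1(i) bounds all norms by $5R+R^{5/2}\le R^3$. ∎

The next lemma is the key to the upper bound.

**Lemma 3.3** *Under the same assumptions, Step 3 is executed at most $O(\log R)$ times with the same $Q$.*

*Proof* Let $v_1,v_2,\dots$ be the starting points of these executions, and put $d_k=f(v_k)-f(v_{k+1})$. By Step 1 and Lemma 3.2(iii), we have $\Lambda/2\le d_k\le R^2$, and every iterate $u$ of the $k$th execution satisfies
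$$f(v_{k+1})\le f(u)\le f(v_k).$$
After discarding the first two executions, all these iterates satisfy $f(u)\le\bar f-\Lambda/2$.

Define the radial slope $\Gamma(u)=-\langle\mathcal S(u),u\rangle$. Every point of $\mathcal D$ of norm at most $r$ has $f\ge\bar f$. For $r>0$ this follows from Lemma 3.2(i) and continuity, and for $r=0$ it holds by definition. So each iterate satisfies $r<\|u\|\le r+2\sigma$. With $\theta_u=1-r/\|u\|\in(0,1]$, Lemma 2.2(i) gives
$$\bar f\le f((1-\theta_u)u)\le f(u)+\theta_u\Gamma(u)+2\sigma^2 .$$
As $\bar f-f(u)\ge\Lambda/2\ge4\sigma^2$, we obtain
$$\theta_u\Gamma(u)\ge\tfrac12\bigl(\bar f-f(u)\bigr),\qquad1\le\Gamma(u)\le f(0)-f(u)+\tfrac12\|u\|^2\le6R^2.\tag{6}$$

Let $\Gamma_k$ be the least value of $\Gamma$ on the iterates $u_1,\dots,u_n$ of the $k$th execution. Choose an iterate $p$ of execution $k+2$ with $\Gamma(p)=\Gamma_{k+2}$, and put $\theta=d_{k+1}/(2\Gamma_{k+2})$. Since $d_{k+1}\le\bar f-f(p)$, (6) gives $\theta\le\theta_p$. Thus $\theta\|p\|\le2\sigma$, and
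$$f((1-\theta)p)\le f(p)+\tfrac12d_{k+1}+2\sigma^2\le f(v_{k+2})+d_{k+1}=f(v_{k+1}).$$
For each iterate $u_i$ of execution $k$, we may therefore apply (1) to $u_i$ and $(1-\theta)p$. This gives
$$(1-\theta)\langle\mathcal S(u_i),u_i-p\rangle\ge\theta\,\Gamma(u_i)>0,\qquad\text{so}\qquad\langle\mathcal S(u_i),u_i-p\rangle\ge\theta\,\Gamma_k .$$

On the other hand, $p\in E\cap Q$. By (5), (3) and Lemma 3.1(ii),
$$\min_i\langle\mathcal S(u_i),u_i-p\rangle\le\frac{\sigma^2}{16}\sqrt{d_k/\Lambda}+2\le\frac{d_k}4 .$$
Combining the two bounds yields
$$\frac{d_{k+1}}{\Gamma_{k+1}\Gamma_{k+2}}\le\frac12\cdot\frac{d_k}{\Gamma_k\Gamma_{k+1}} .$$
By (6), this ratio stays between $1/(36R^4)$ and $R^2$. It can halve only $O(\log R)$ times. ∎

**Theorem 3.4** *Assume (S1)–(S3) and (P). Let $a\in\mathcal D$ and $R$ satisfy (2), and let $K=LR/\varepsilon\ge2$. Algorithm 2 stops after at most $CK^{6/5}\log^5K$ oracle calls at a point $u\in\mathcal D$ with*
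$$\operatorname{res}(u)\le\varepsilon,\qquad\|u-a\|\le\operatorname{dist}(a,\Pi)+CRK^{-3/5}\log K,$$
*where $C$ is an absolute constant.*

*Proof* By Lemma 3.2, case (c) occurs at most $R/\sigma=R^{4/5}$ times. By Lemma 3.3, Steps 1 and 3 are executed, and Step 2 is started or restarted, $O(R^{4/5}\log R)$ times.

Step 1 costs $O(\Lambda)$ calls, since each move that does not stop the algorithm lowers $f$ by at least $1/8$. Each start of Step 2 involves $O(\log R)$ runs with $E=\mathcal D$, so it costs $O(n\log^3R)$ calls. The same bound holds for Step 3. The total is
$$O\bigl(R^{4/5}\log R\,(\Lambda+n\log^3R)\bigr)=O(R^{6/5}\log^5R).$$

The output has residual at most $1$, by Lemma 2.2(iii). Its norm is at most $r+2\sigma+4\Lambda+\frac12\le\operatorname{dist}(0,\Pi)+5\Lambda$. Undoing the scaling completes the proof. ∎

**Corollary 3.5** *Assume (S1)–(S4), (P) and (2), and let $u_k$ be the output for $\varepsilon=2^{-k}LR$. Then $u_k$ converges strongly to $P_\Pi(a)$. Computing $u_1,\dots,u_k$ takes $O(2^{6k/5}k^5)$ calls.*

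*Proof* Put $u^*=P_\Pi(a)$. Theorem 3.4 gives the count, and $\limsup\|u_k-a\|\le\|u^*-a\|$. It therefore suffices to show that every weak cluster point $\hat u$ belongs to $\Pi$.

Suppose not, and pass to a subsequence converging weakly to $\hat u$. By Lemma 2.1, $f$ is weakly lower semicontinuous, so $\liminf f(u_k)>f(u^*)$. Fix $w\in\mathcal D$. For a small $\theta\in(0,1)$ and all large $k$, (1) gives
$$(1-\theta)\langle\mathcal S(u_k),u^*-u_k\rangle+\theta\langle\mathcal S(u_k),w-u_k\rangle\le0 .$$
Both inner products have nonnegative lower limit because $\operatorname{res}(u_k)\to0$. Hence both tend to zero. By (S4), $\langle\mathcal S(\hat u),w-u^*\rangle=0$ for all $w\in\mathcal D$. Subtracting the case $w=\hat u$ shows that $\hat u\in\Pi$, a contradiction. ∎

## 4 A worst-case illustration

**Theorem 4.1** *There are absolute constants $c,K_0>0$ with the following property. Let $K=LR/\varepsilon\ge K_0$, and consider any randomized method in $\ell^2$ that learns about $\mathcal D$, $f$ and $\mathcal S$ only through oracle calls. There is a problem satisfying (S1)–(S4), (P) and (2), with $a=0$, for which, with probability at least $1/2$, all points returned by the first $cK^{6/5}/\log^{16}K$ calls have residual greater than $\varepsilon$.*

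A feasible output can be counted as one more call. In the problems below, $\mathcal S\circ P_{\mathcal D}$ is a Lipschitz, sequentially weakly continuous extension of $\mathcal S$ to $\ell^2$, which the oracle evaluates. The theorem therefore also covers methods that evaluate the operator at infeasible points, such as those of [12].

**Example 4.2** For an integer $I\ge2$, put
$$M=4^I,\quad J=3I,\quad N=4^J=M^3,\quad B=10J,\quad A=B^4,\quad T=N+2 .$$
Take the complete $4$-ary tree with leaves $1,\dots,N$, numbered from left to right. A node $v$ has height $j=j(v)\in\{0,\dots,J\}$, last leaf $k_v$, and starting time $t_v=k_v+4^j$. Call it *lower* if $j\le2I$ and *upper* otherwise.

Assign a coordinate $x_v$ to each node, and write $\xi_v=2^{-j(v)}x_v$. With $v'$ denoting the parent of $v$, define
$$\mathcal D=\{x:\ \xi_v\ge-1\text{ for all nodes},\ \ \xi_{v'}\le\xi_v+2\text{ for all non-root nodes}\}.$$
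Let $V$ and $U$ be the interiors of $2\mathcal D$ and $3\mathcal D$, respectively.

Put $m_j=\min\{2^j,M\}$, $\tau_j=\max\{4^j,M/4\}$ and
$$\varphi_j(s)=\begin{cases}s,&s\le2j+1,\\ 2j+2-\dfrac1{s-2j},&s\ge2j+1,\end{cases}\qquad X_v(t)=Am_j\,\varphi_j\Bigl(\frac{t-t_v}{4^j}\Bigr).$$
The function $\varphi_j$ is concave and $C^1$. It satisfies $\varphi_j<2j+2$, $0<\varphi_j'\le1$ and $\varphi_j''\ge-2\varphi_j'$ almost everywhere. Also $\varphi_j'(s)\ge B^{-2}$ for $s\le B$.

Consider the following constraints on $(t,x)$, where $j=j(v)$:
$$\xi_v\ge X_v(t)\qquad\text{for every node }v,\tag{7}$$
$$\xi_v+\frac{BM}{\tau_j}\,2^{j(w)}\bigl(\xi_w-X_w(t)\bigr)\ge AM\varphi_j\Bigl(\frac{t-t_v}{\tau_j}\Bigr)\qquad\text{for lower }v\text{ and upper }w.\tag{8}$$
Let $t(x)$ be the largest $t\le T$ for which all of them hold. Set $F(x)=-t(x)$ and
$$f(x)=\inf_{z\in U}\{F(z)+\tfrac12\|z-x\|^2\}\qquad(x\in V).$$

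The leaves force a method to discover coordinates in order. The tree inequalities make each constraint redundant before it becomes too steep. The constraints (8) prevent a steep piece of $F$ from meeting a strongly concave one, which is what Lemma 2.3 requires.

Call $v$ *tight* at $(t,x)$ if $\xi_v-X_v(t)<Am_j/4$. For $x\in U$, we note two facts:
$$t-t_v\le-4^j/2\ \Longrightarrow\ v\text{ is not tight};\qquad w\text{ is not tight}\ \Longrightarrow\ \text{(8) holds strictly}.\tag{9}$$
The first follows from $\xi_v>-3$ and $X_v(t)\le-Am_j/2$. For the second, $\tau_j\le M^2$ and $2^{j(w)}\ge2M$, so the left side of (8) exceeds $ABM/2-3>AM(2J+2)$.

**Lemma 4.3** *Let $x\in U$ and $t=t(x)$. If $v$ is tight, then $-4^j/2<t-t_v<B4^j$. If (8) holds with equality, then $w$ is tight and $t-t_v<B\tau_j$.*

*Proof* In view of (9), only the upper bounds on $t-t_v$ need proof. The root has $t<t_v$. For other nodes, $t_{v'}-t_v\le8\cdot4^j$ and $B/4-2\ge2j+3$.

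If $t-t_v\ge B4^j$, then $t-t_{v'}\ge(2j+3)4^{j+1}$. By (7) for $v'$,
$$\xi_v>\xi_{v'}-6\ge Am_j(2j+3)-6>X_v(t)+Am_j-6,$$
so $v$ is not tight.

If $v$ is lower and $t-t_v\ge B\tau_j$, then $t-t_{v'}\ge(2j+3)\tau_{j+1}$, because $\tau_{j+1}\le4\tau_j$. Use (8) for $(v',w)$ if $v'$ is lower, and (7) for $v'$ if it is upper. Since $\xi_w\ge X_w(t)$ and $\tau_j\le\tau_{j+1}$, the left side of (8) for $(v,w)$ exceeds $AM(2j+3)-6$ in both cases. So (8) is strict. ∎

**Lemma 4.4** *The operator $\mathcal S=\nabla f$ is $1$-Lipschitz and pseudomonotone on $V$. The minimizer $z(x)$ defining $f(x)$ satisfies $|z_v(x)-x_v|<2^{j(v)}$ for all $v$.*

*Proof* Each constraint has the form $\langle e,x\rangle\ge W(t)$, where $W'>0$ and $W(-\infty)=-\infty$. Hence $F$ is continuous. Near any point, it is the maximum of $-T$ and the functions $-W^{-1}(\langle e,\cdot\rangle)$ belonging to the constraints active at that point. Such a function has gradient $-e/W'$. Lemma 4.3 and the bound $\varphi_j'\ge B^{-2}$ give the following estimates.

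- For (7), the only nonzero partial derivative has modulus at most $2^j/(B^2m_j)$. This is $B^{-2}$ for a lower node and at most $\sqrt M/B^2$ for an upper node.
- For (8), we have $W'\ge B^2M/\tau_j$ and $\tau_j\le2^jM$. The partial derivatives in $x_v$ and $x_w$ have modulus at most $B^{-2}$ and $B^{-1}$, respectively.

Furthermore, $\exp(-W^{-1}/\ell)$ is convex wherever $W''\ge-W'/\ell$. This condition holds for a positive multiple of $\varphi_j((t-t_v)/\tau)$ whenever $\ell\le\tau/2$, and it is preserved by sums. We now check the local hypothesis of Lemma 2.3.

*Case 1: No constraint (7) of an upper node is active.* Take $G=2/B$ and $\ell=1/2$.

*Case 2: Constraint (7) is active for an upper node $w$.* Let $v$ satisfy $4^j<M/4$ and $t>t_v$. By (8), the concavity of $\varphi_j$ and $\varphi_j(0)=0$,
$$\xi_v\ge AM\varphi_j\Bigl(\frac{4(t-t_v)}M\Bigr)\ge4^{j+1}A\,\varphi_j\Bigl(\frac{t-t_v}{4^j}\Bigr)>X_v(t).$$
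So an active constraint (7) with $4^j<M/4$ has $t\le t_v$, and is affine near $t$. All other active constraints have time scales $\tau\ge M/4$. Take $G=2\sqrt M/B$ and $\ell=M/8$.

In both cases $\ell\ge\max\{\frac12,4G^2\}$.

Finally, for $x\in V$, the box $|z_v-x_v|\le2^{j(v)}$ lies in $U$. All partial derivatives in $x_v$ listed above have modulus at most $2^{j(v)}/B$. Thus the minimum of $F+\frac12\|\cdot-x\|^2$ over the box is attained in its interior, and Lemma 2.3 applies. ∎

**Lemma 4.5** *If $x\in\mathcal D$ and $t(z(x))<T$, then $\operatorname{res}(x)>B^{-7}$.*

*Proof* Put $z=z(x)$ and $t=t(z)$. For each node $v$ that is tight at $(t,z)$, let $h^v$ be the vector that raises $\xi$ by $2A/2^{j(v)}$ at $v$ and at all its descendants. Then $\|h^v\|=2A\sqrt{j(v)+1}$. By Lemma 4.3, there are at most $B+1$ tight nodes of each height. Hence $h=\sum h^v$ satisfies
$$\|h\|\le2A(B+1)(J+1)^{3/2}<B^7 .$$
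Also $x+sh\in\mathcal D$ for all $s\ge0$.

For small $s>0$, the pair $(t+s,z+sh)$ satisfies all constraints. Indeed, $X_v'\le A/2^j$, so at each tight node the quantity $2^j(\xi_v-X_v)$ increases by at least $As$. This preserves the active constraints (7). In an active constraint (8), $w$ is tight, so the left side increases by at least $ABMs/\tau_j$. The right side increases by at most $AMs/\tau_j$.

Consequently $f(x+sh)\le f(x)-s$. Thus $\langle\mathcal S(x)+\nu,h\rangle\le-1$ for every $\nu\in N_{\mathcal D}(x)$, which proves the claim. ∎

**Lemma 4.6** *Let $1\le k\le N$, and suppose that $|x_v|\le1$ whenever $k_v\ge k$. Put $u=P_{\mathcal D}(x)$. Then $u-x$, $f(u)$ and $\mathcal S(u)$ depend only on the coordinates with $k_v\le k$, and the two vectors vanish in all other coordinates. Moreover, $\operatorname{res}(u)>B^{-7}$.*

*Proof* Project the coordinates with $k_v<k$ onto the inequalities of $\mathcal D$ that involve only those coordinates, and leave the rest unchanged. Every remaining tree inequality has $k_{v'}\ge k$, so it holds because $\xi_{v'}\le1\le\xi_v+2$. The resulting point is therefore $u$.

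Let $z$ lie in the box around $u$ from Lemma 4.4. Let $t$ be the largest time allowed at $z$ by the constraints involving only nodes with $k_v\le k$. Constraint (7) for leaf $k$ gives $A\varphi_0(t-k-1)\le2$, so $t\le k+\frac32<T$.

Each node with $k_v>k$ now has $t-t_v\le-4^j/2$. By (9), its constraint (7) holds, and so does every constraint (8) in which it is the upper node. If it is the lower node in (8), the right side is at most $-2A$ and the left side exceeds $-3$. Hence $t(z)=t$.

Thus $F$, on this box, does not depend on the coordinates with $k_v>k$. The claims follow from Lemmas 4.4 and 4.5. ∎

*Proof of Theorem 4.1* The point $x^*$ with all $\xi_v=ABM$ belongs to $\mathcal D$ and has $t(x^*)=T$. It therefore minimizes $f$, and
$$\|x^*\|=ABM\sqrt{(J+1)N}\le B^6M^{5/2}.$$
Since $t(0)\ge0$, we have $f(0)-f(x^*)\le T$. So (2) holds with $a=0$, $L=1$ and $R=B^6M^{5/2}$.

Embed the problem in $\ell^2$ by assigning distinct coordinates to the nodes and leaving all other coordinates free. Then $\mathcal S$ is a continuous function of finitely many coordinates, so (S4) holds.

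We choose the assignment by induction on $k$. Suppose that the nodes with $k_v<k$ have been placed and the first $k-1$ answers have been defined. The first $k$ queries are then random elements of $\ell^2$, whose entries tend to zero almost surely. We can thus place the nodes with $k_v=k$ at fixed unused positions where, with probability at least $1-1/(2N)$, all $k$ queries have entries of modulus at most $1$. On this event, answer query $k$ as Lemma 4.6 prescribes, which needs only the positions chosen so far. Off this event, answer arbitrarily.

With probability at least $1/2$, all $N$ events occur. Every query then satisfies the hypothesis of Lemma 4.6 for the final problem. So the answers are the true oracle answers, and all $N$ returned points have residual greater than $B^{-7}$.

Given a large $K$, choose the largest $I$ with $B^{13}M^{5/2}\le K$, and rescale the problem so that its Lipschitz bound $1$ becomes $L$ and its residual threshold $B^{-7}$ becomes $\varepsilon$. Then (2) holds for the given $R$. Since $B=O(\log K)$, we have $N=M^3\ge cK^{6/5}/\log^{16}K$. ∎

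## References

1. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
2. Dang, C.D.; Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
3. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT (2020). arXiv:2002.08872
4. Guzmán, C.; Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
5. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
6. Hinder, O.; Sidford, A.; Sohoni, N.S.: Near-optimal methods for minimizing star-convex functions and beyond. COLT (2020). arXiv:1906.11985
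7. Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)
8. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
9. Martínez-Rubio, D.: Smooth quasar-convex optimization with constraints. Preprint (2025)
10. Nesterov, Yu.: Minimization methods for nonsmooth convex and quasiconvex functions. Matekon **29**, 519–531 (1984)
11. Nesterov, Yu.: Gradient methods for minimizing composite functions. Math. Program. **140**, 125–161 (2013)
12. Noinakorn, S.; Wairojjana, N.; Pakkaranang, N.; Pholasa, N.: A novel accelerated extragradient algorithm to solve pseudomonotone variational inequalities. Arab. J. Math. **12**, 201–218 (2023)
13. Radzik, T.: Newton's method for fractional combinatorial optimization. Proc. 33rd IEEE FOCS, 659–669 (1992)
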